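\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\one}{\mathbf{1}}
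\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{The complexity of learning Black-Scholes type PDEs:\\ basket options are hard and random features are nearly optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies the cost of learning solutions to Black-Scholes type PDEs from independent observations. The main result concerns the plain basket call on $d$ assets in a risk-neutral jump-diffusion with constant volatility and bounded jumps. A small shallow network approximates its price. We prove that, nevertheless, no algorithm learns the price to accuracy $d^{-3}$ in polynomial time, assuming exponential hardness of the learning with errors problem from lattice cryptography. This holds for every architecture and optimizer, both for prices with additive Gaussian noise and for simulated payoffs. For random feature networks and statistical query algorithms the lower bounds are unconditional.

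In the other direction, random feature networks learn all non-degenerate Black-Scholes type PDEs with bounded payoffs, and also the basket call, to accuracy $\varepsilon$ at cost $d^{O(\log(1/\varepsilon))}$. Their sample size is minimax optimal up to a polynomial factor. The complexity of the learning problem is thus quasi-polynomial.
\end{abstract}

\section{Introduction}

Neural networks are widely used to recover solutions of high-dimensional partial differential equations (PDEs) from data. A standard example is the price of an option on $d$ assets, which solves a Kolmogorov equation of Black-Scholes type. The data are pairs of a random vector of initial prices and a noisy option price or, in the deep Kolmogorov method of \citet{Beck21}, a simulated payoff. The central theoretical question is whether accuracy $\varepsilon$ can be reached with an effort polynomial in $d$ and $\varepsilon^{-1}$.

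Two parts of this question are well understood. Networks of polynomial size approximate the solution, see \citet{GHJW23} and \citet{GS21}, and polynomially many observations suffice for empirical risk minimization, see \citet{BGJ20}. The third part is the cost of finding the network, which many analyses still set aside, see for instance \citet{Jia26}. \citet{Gonon21} treated all three parts for random feature networks, whose training is a linear regression. This approach has been extended to nonlinear equations by \citet{NSW24}. The polynomial bounds of \citet{Gonon21} require an integrable payoff and a large volatility, and that paper closes by asking whether these hypotheses can be relaxed. They exclude calls and puts on baskets. They also force the solution to be exponentially small in $d$ (Remark~\ref{rmk:small}). The question of polynomial-time learning was therefore left open for the options that motivate the subject.

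In this article we answer it in the negative. Consider the payoff
\begin{equation}\label{eq:basket}
\varphi(s)=\Big(\frac1d\sum_{i=1}^d s_i-1\Big)^+ .
\end{equation}
Let the assets have any fixed volatility $\sigma>0$ and be subject to joint downward jumps of bounded size and fixed intensity. Only the law of the jumps is unknown. Theorem~\ref{thm:main} shows that, under a standard assumption from lattice cryptography, \emph{no polynomial-time algorithm learns this price to accuracy $d^{-3}$}. This holds in both situations considered by \citet{Gonon21}, that is, for additive independent noise and for simulated payoffs. Without any assumption, random feature networks need $d^{c\log d}$ nodes, even for weighted baskets in the Black-Scholes model without jumps.

We also determine what is possible. Random feature networks with sparse hidden weights learn the solution for every bounded payoff and every positive volatility. Up to a factor polynomial in $d/\varepsilon$ they use $(d/k)^k$ nodes and observations, where $k=\lceil\log(1/\varepsilon)/\log(1/\rho)\rceil$ and $\rho$ is a one-dimensional maximal correlation. For $k\le\sqrt d$ no estimator can improve on this sample size by more than such a factor (Corollary~\ref{cor:minimax}). For the basket call the cost at accuracy $d^{-3}$ is $d^{O(\log d)}$. For general unbiased noise this matches our lower bounds, up to a constant factor in the exponent for statistical query algorithms and up to a factor of order $\log\log d$ for all algorithms.

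Hardness results for learning shallow networks are known, see \citet{DKKZ20} for statistical queries and \citet{SZB21} for a reduction from lattice problems. There the target is designed freely and oscillates. \citet{GV24} prove information-theoretic obstructions for general neural network approximation spaces. Here the payoff is prescribed. The target is convex and increasing in $s$, it is a positive mixture of ReLUs with positive hidden weights, and the mixing law must come from an exponential L\'evy martingale. Such structure can make learning easy: \citet{DDWZ26} and \citet{Zheng26} recently showed that positive combinations of ReLUs $(w\cdot x)^+$ can be learnt in polynomial time from centred Gaussian inputs. To our knowledge, Theorem~\ref{thm:main} is the first computational lower bound for learning the price of a standard option.

The proof hides a sparse parity in the jump law. The positive part of that law is arranged to contribute only a known quadratic polynomial to the price. The parity is carried by a signed perturbation which oscillates in the size of the jump. An exact coupling then turns noisy parity examples into observations of the price. For additive noise the powers of the signal must be hidden as well, and we achieve this with a product of $SU(2)$-valued functions. We point out the sources of the individual tools where they are used.

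The article is organized as follows. Section~\ref{sec:prelim} describes the setting. Section~\ref{sec:general} contains the bounds for general payoffs. Section~\ref{sec:models} constructs the jump-diffusions and relates them to parities. Section~\ref{sec:learning} states and proves the main result.

\subsection{Notation}
We fix $M,T,\sigma>0$. The letters $c,C$ denote positive constants which depend only on these numbers, unless stated otherwise, and may change from line to line. We write $\mu$ for the uniform law on $[-M,M]^d$ and $X$ for a random vector with this law. The norm and inner product of $L^2(\mu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, the Euclidean norm is $|\cdot|$ and the imaginary unit is $\ii$. Exponentials and products of vectors are taken componentwise.

\section{Black-Scholes type PDEs: preliminary results}\label{sec:prelim}

Let $L$ be a $d$-dimensional L\'evy process with Gaussian covariance $\Sigma$ and L\'evy measure $\nu$. For a payoff $\varphi$, the function $u(t,s)=\E[\varphi(se^{L_t})]$ is the probabilistic solution to
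\[
\partial_t u=\frac12\sum_{i,l}\Sigma_{il}s_is_l\partial_{s_i}\partial_{s_l}u+\sum_i\tilde\gamma_is_i\partial_{s_i}u
+\int\Big[u(t,se^y)-u-\sum_i(e^{y_i}-1)s_i\partial_{s_i}u\Big]\nu(dy)
\]
with $u(0,\cdot)=\varphi$ and a drift vector $\tilde\gamma$, see \citet[Section~3.2]{Gonon21}. We only use the representation as an expectation. The model is \emph{risk-neutral} if $e^L$ is a martingale and \emph{non-degenerate} if $\Sigma-\sigma^2\mathrm{Id}$ is positive semidefinite. The target function is
\[
H(x)=u(T,e^x),\qquad x\in[-M,M]^d .
\]
The data are independent copies of a pair $(X,Y)$ with $\E[Y|X]=H(X)$. We single out three types of observations:
\begin{itemize}
\item[(G)] \emph{Gaussian noise}: $Y=H(X)+G/d$ with an independent standard normal $G$.
\item[(P)] \emph{Simulated payoffs}: $Y=\varphi(e^{X+L_T})$ with $L$ independent of $X$.
\item[(U)] \emph{Small unbiased noise}: any $Y$ with $\E[Y|X]=H(X)$ and $|Y-H(X)|\le 1/d$.
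\end{itemize}

\begin{remark}\label{rmk:small}
The PDE results of \citet{Gonon21} assume $\|\varphi\circ\exp\|_{L^1(\R^d)}\le Cd^p$ and $\sigma^2T/2>1/(2^{3/2}\pi)$. The density of $L_T$ is then at most $(2\pi\sigma^2T)^{-d/2}\le 2^{-d/4}$, so $|H|\le Cd^p2^{-d/4}$.
\end{remark}

Let $\tilde\mu$ be the law of $X_1+\sigma\sqrt T G$ and put $Kg(x)=\E[g(x+\sigma\sqrt TG)]$. Then $K$ is a contraction from $L^2(\tilde\mu)$ to the $L^2$-space of the uniform law on $[-M,M]$, and it preserves constants and means. Let $\rho$ be its norm on the functions of mean zero. This is the maximal correlation of $X_1$ and $X_1+\sigma\sqrt TG$.

\begin{lemma}\label{lem:K}
\textup{(i)} There is a linear map $g\mapsto(c_m)_{m\in\Z}$ such that $Kg(x)=\sum_m c_me^{\ii\pi mx/(2M)}$ on $[-M,M]$ and $\sum_m(1+m^2)^3|c_m|^2\le C\|g\|_{L^2(\tilde\mu)}^2$.

\textup{(ii)} We have $0<\rho<1$. There are bounded functions $\psi,\psi^*$ of mean zero and norm one with $K\psi=\rho\psi^*$ and $K^*\psi^*=\rho\psi$.
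\end{lemma}

\begin{proof}
Let $\phi$ be the density of $\sigma\sqrt TG$. If $x,x'\in[-M,M]$ and $|x-x'|\le M/(1+|y|)$, then $\phi(y-x')\ge c\phi(y-x)$. Hence the density of $\tilde\mu$ at $y$ is at least $c\phi(y-x)/(1+|y|)$ for every $x\in[-M,M]$. For $p\le3$ the Cauchy-Schwarz inequality gives
\[
|(Kg)^{(p)}(x)|^2\le C\|g\|^2_{L^2(\tilde\mu)}\int(1+|y|)\frac{\phi^{(p)}(y-x)^2}{\phi(y-x)}\,dy\le C\|g\|^2_{L^2(\tilde\mu)}.
\]
A bounded extension operator into the $4M$-periodic Sobolev space of order three now yields (i).

In particular $K$ is compact, so $\rho$ is attained. The choice $g(y)=y$ shows $\rho>0$. If $K$ preserves the norm of $g$, then $g(X_1+\sigma\sqrt TG)$ is a function of $X_1$ and $g$ is constant. Thus $\rho<1$. Finally, $\psi^*$ is bounded by (i), and $\psi$ is bounded because $K^*$ is a conditional expectation.
\end{proof}

\section{Learning by random neural networks}\label{sec:general}

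In this section we determine the sample complexity for general payoffs.

\subsection{Upper bound}
Fix $k\in\N$ and let $Q_k$ be the number of subsets of $\{1,\dots,d\}$ with at most $k$ elements. A hidden node $(A,B)$ is generated as follows. Choose one of these subsets $S$ uniformly. For $i\in S$ draw independent integers $m_i$ with probabilities proportional to $(1+m_i^2)^{-1}$, and set $m_i=0$ otherwise. Put $A=\pi m/(2M)$ and $R=M\|A\|_1$, and draw $B$ uniformly from $[-R,R+1]$. With $N$ independent nodes, fit the output weights of
\[
x\mapsto\sum_{i=1}^NW_i\,(A_i\cdot x+B_i)^+
\]
to $n$ observations by least squares. Let $\widehat H$ be the result, truncated to $[-1,1]$.

\begin{theorem}\label{thm:upper}
Suppose the model is non-degenerate, $\E[\varphi(e^{X+L_T})^2]\le1$, $|H|\le1$ and $\Var(Y|X)\le1$. Then for all $d,k,N,n\in\N$
\[
\E\|\widehat H-H\|^2\le 8\rho^{2k+2}+\frac{C^{k}Q_k}{N}+\frac{CN\log(en)}{n}.
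\]
\end{theorem}

\begin{remark}
Sparse random features were studied by \citet{Hashemi23}. The role of $\rho$ parallels that of the second singular value in the tractability theory of \citet{GW11} for tensor product problems with linear information. Step~2 below follows the scheme of \citet{Gonon21}.
\end{remark}

\begin{proof}
\textit{Step 1:} In law, $L_T$ is the sum of an $\mathcal N(0,\sigma^2T\,\mathrm{Id})$ vector and an independent vector $L'$. Put $g(y)=\E[\varphi(e^{y+L'})]$. Then $H=K^{\otimes d}g$, and $g$ has norm at most one in $L^2(\tilde\mu^{\otimes d})$. Write $g=\sum_Sg_S$, where $g_S$ depends only on the variables in $S$ and has mean zero in each of them. The $g_S$ are orthogonal, and so are the functions $H_S=K^{\otimes d}g_S$. Since $\|H_S\|\le\rho^{|S|}\|g_S\|_{L^2}$, the function $H_{\le k}=\sum_{|S|\le k}H_S$ satisfies $\|H-H_{\le k}\|\le\rho^{k+1}$. Tensor powers of the map in Lemma~\ref{lem:K}(i) give
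\begin{equation}\label{eq:coef}
H_{\le k}(x)=\sum_{|S|\le k}\sum_{m\in\Z^S}c_{S,m}e^{\ii\pi m\cdot x/(2M)},\qquad
\sum_{S,m}|c_{S,m}|^2\prod_{i\in S}(1+m_i^2)^3\le C^k .
\end{equation}

\textit{Step 2:} Define $\alpha_R(b)=-e^{-\ii b}$ for $|b|\le R$ and $\alpha_R(R+t)=e^{-\ii R}(4\ii-6+(12-6\ii)t)$ for $t\in(0,1]$. Then $|\alpha_R|\le8$, and Taylor's formula at $-R$ shows that
\[
e^{\ii z}=\int_{-R}^{R+1}(z+b)^+\alpha_R(b)\,db,\qquad |z|\le R .
\]
Let $p_{S,m}$ be the probability of drawing $(S,m)$ and set $W^*=(2R+1)\Re(c_{S,m}\alpha_R(B))/p_{S,m}$. For $x\in[-M,M]^d$ the variable $W^*(A\cdot x+B)^+$ has mean $H_{\le k}(x)$. Its second moment is at most
\[
64\sum_{S,m}\frac{|c_{S,m}|^2(1+\pi\|m\|_1)^4}{p_{S,m}}\le C^kQ_k,
\]
by \eqref{eq:coef} and $1+\pi\|m\|_1\le\prod_i(1+\pi|m_i|)$. Let $\mathcal F$ be the span of the $N$ nodes. Averaging over them gives $\E[\dist(H,\mathcal F)^2]\le\rho^{2k+2}+C^kQ_k/N$.

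By \citet[Theorem~11.3]{Gyorfi02}, if $|H|\le1$ and $\Var(Y|X)\le1$, then truncated least squares over a fixed space $\mathcal F$ of dimension at most $N$ has mean squared error at most $CN\log(en)/n+8\dist(H,\mathcal F)^2$. Apply this conditionally on the nodes.
\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Consider the risk-neutral Black-Scholes model with $\Sigma=\sigma^2\mathrm{Id}$. Let $1\le k\le\sqrt d$ and $n\le c\lfloor d/k\rfloor^k$. For every estimator $\widehat H$ based on $n$ observations of type \textup{(P)} there is a payoff with $|\varphi|\le1$ such that $\E\|\widehat H-H\|^2\ge c\rho^{2k}$.
\end{theorem}

\begin{proof}
Take $k$ disjoint blocks of $D=\lfloor d/k\rfloor\ge k$ coordinates. Let $j$ run over the $Q=D^k$ choices of one coordinate per block, and put $\Psi_j(y)=\prod_l\psi(y_{j_l})$ and $\Psi_j^*(x)=\prod_l\psi^*(x_{j_l})$. Both systems are orthonormal. Under $\tilde\mu^{\otimes d}$ the vector $\Psi=(\Psi_j)_j$ satisfies $\E|\Psi|^2=Q$ and $\E|\Psi|^4\le Q^2(1+C/D)^k\le CQ^2$. H\"older's inequality gives $\E|\Psi|\ge c\sqrt Q$.

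Let $G$ be standard normal in $\R^Q$ and $g=\sign(G\cdot\Psi)\in\{\pm1\}$. After a shift which absorbs the drift, $g$ defines a payoff with price $H=K^{\otimes d}g$. The coefficients $\theta_j=\langle H,\Psi_j^*\rangle=\rho^k\int g\Psi_j\,d\tilde\mu^{\otimes d}$ satisfy $|\theta|\le\rho^k$ and
\[
\E[G\cdot\theta]=\rho^k\,\E|G\cdot\Psi|\ge c\rho^k\sqrt Q .
\]
Let $\hat\theta$ be the coefficient vector of $\widehat H$, projected onto the ball of radius $\rho^k$. Then $|\hat\theta-\theta|\le\|\widehat H-H\|$.

The labels are binary and the inputs are independent of $G$, so the mutual information of $G$ and the data is at most $n$. A law with mean $m$ has relative entropy at least $|m|^2/2$ with respect to the standard normal law. Hence $\E\big|\E[G|\text{data}]\big|^2\le2n$ and $\E[G\cdot\hat\theta]\le\rho^k\sqrt{2n}$. By the Cauchy-Schwarz inequality,
\[
\sqrt Q\,\big(\E|\hat\theta-\theta|^2\big)^{1/2}\ge\rho^k\big(c\sqrt Q-\sqrt{2n}\big).
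\]
The claim thus holds on average over $G$, and so for some $G$.
\end{proof}

Let $n^*(d,\varepsilon)$ be the smallest sample size for which some estimator has mean squared error at most $\varepsilon^2$ whenever the hypotheses of Theorem~\ref{thm:upper} hold.

\begin{corollary}\label{cor:minimax}
Let $\varepsilon\le c$, $k=\lceil\log(1/\varepsilon)/\log(1/\rho)\rceil$ and $d\ge k^2$. Then
\[
(d/\varepsilon)^{-C}(d/k)^k\le n^*(d,\varepsilon)\le(d/\varepsilon)^{C}(d/k)^k .
\]
The upper bound is achieved by a random feature network with at most as many nodes.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $k+k_0$ and Theorem~\ref{thm:lower} with $k-k_0$, for a large constant $k_0$. Then use $Q_{k+k_0}\le(d+1)^{k_0}(ed/k)^k$ and the fact that $C^k$ is polynomial in $1/\varepsilon$.
\end{proof}

\section{Basket option prices with a hidden parity}\label{sec:models}

The payoffs in Theorem~\ref{thm:lower} are hard to learn because they contain too much information. From now on the payoff is \eqref{eq:basket}, and $d$ is a sufficiently large power of four. We construct jump-diffusions whose prices contain little information but conceal it.

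\subsection{The models}\label{subsec:models}

\textit{Constants.} Let $\kappa=\E[e^{X_1}]=\sinh(M)/M>1$ and $a=\kappa^2$. Fix $\delta\in(0,a/8)$ so small that, with $\eta=\delta/(a+\delta)$,
\begin{equation}\label{eq:delta}
(1+\eta)^2(a+\delta)<(a-8\delta)^2 .
\end{equation}
Fix smooth functions $\theta_0,\theta_1\colon\R\to[0,1]$ with $\|\theta_i^{(p)}\|_\infty\le(Cp^2)^p$ for all $p\ge1$, such as the usual cutoffs built from $e^{-1/t}$. We require $\theta_0(b)=1$ for $|b-a|\le7\delta$ and $\theta_0(b)=0$ for $|b-a|\ge8\delta$. For $\theta_1$ the corresponding radii are $2\delta$ and $3\delta$. Let $c_0^{-1}=\int b\,\theta_0(b)\,db$.

\textit{Blocks and code.} Let $k$ be the largest power of two with $k\le c_*\log d$, where $c_*\in(0,1]$ is a small constant chosen in Proposition~\ref{prop:sim}. Split the assets into $k$ blocks of length $\ell=d/k$. We write $x_{l,i}$ for coordinate $i$ of block $l$. Set
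\[
J=2,\quad D=\sqrt d\quad\text{for (G) and (U)},\qquad J=\lfloor\sqrt{\log_2d}\rfloor,\quad D=2^J\quad\text{for (P)}.
\]
In both cases $2\le J\le k\le D<\ell$ and $\sqrt d\le D^J\le d$.

Let $\F$ be the field with $D$ elements. Let $h_m\in\{\pm1\}^\ell$, $m\in\F$, be distinct non-constant rows of the Walsh-Hadamard matrix. They are orthogonal, and each has $\ell/2$ entries of either sign. Let $\mathcal C\subset\F^k$ be the Reed-Solomon code, which consists of the values of all polynomials of degree less than $J$ at $k$ fixed distinct points. It has $D^J$ elements, and any $J$ coordinates of a uniform codeword are independent and uniform.

\textit{Jump law.} Section~\ref{subsec:choices} will specify the following ingredients:
\begin{itemize}
\item a finite set $\cV=-\cV\subset\Z$ and laws $\mathsf P_v$, $v\in\cV$, on $[1-\eta,1+\eta]$ whose means average to one;
\item a function $\chi\colon\cV^k\to\C$ with $|\chi|\le1$, and a constant $\Omega\ge1$.
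\end{itemize}
Put
\[
\Lambda=\frac{\Omega\sqrt{dk}}{\kappa},\qquad \theta_2(b)=\frac1{2\Lambda^2}\frac{d^2}{db^2}\big(\theta_1(b)e^{\ii\Lambda b}\big).
\]
Then $|\theta_2|\le1$ and $\int\theta_2(b)\,db=\int b\,\theta_2(b)\,db=0$. For a \emph{secret} $j\in\F^k$, a jump is generated in three steps.
\begin{enumerate}
\item Draw $z\in\mathcal C$ and $v\in\cV^k$ uniformly and independently.
\item Draw independent weights $w_{l,i}$ with laws $\mathsf P_{v_lh_{j_l+z_l,i}}$.
\item Draw $b$ from the probability density $c_0b\,[\theta_0(b)+\one_{\{z=0\}}\Re(\chi(v)\theta_2(b))]$.
\end{enumerate}
The jump multiplies the price of asset $i$ by $w_i/b$. By \eqref{eq:delta} these factors lie in a fixed compact subset of $(0,1)$. Each has mean $\bar m=c_0\int\theta_0(b)\,db$. Jumps arrive at the rate $\lambda$ given by $\lambda T(1-\bar m)=\log\kappa$.

Model $j$ is the risk-neutral model with these jumps and $\Sigma=\sigma^2\mathrm{Id}$. Thus $e^{L_T}$ equals $\kappa Z$ times the jump factors, where $Z_1,\dots,Z_d$ are independent lognormal variables with mean one. We denote the price of \eqref{eq:basket} in this model by $H_j$. Let $p_0$ and $p_1$ be the probabilities of no jump and of one jump up to time $T$.

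We record three facts. First, a monomial of degree at most $J$ in $w$ involves at most $J$ blocks. Therefore
\begin{equation}\label{eq:moments}
\text{the moments of $w$ of order at most $J$ do not depend on $j$.}
\end{equation}

Second, let $I_w=\frac\kappa d\sum_iw_ie^{X_i}Z_i$, and let $I$ be the same sum with all $w_i=1$. For fixed $w\in[0,2]^d$ with $\sum_iw_i=d$, the Marcinkiewicz-Zygmund inequality gives $(\E|I_w-a|^p)^{1/p}\le C\sqrt p\,e^{Cp}/\sqrt d$. Hence
\begin{equation}\label{eq:conc}
\E|I_w-a|^p\le d^{-2p/5}\quad\text{for }2\le p\le c\log d .
\end{equation}
In particular, the event $\cG=\{|I-a|\le\delta\}$ satisfies $\P(\cG^c)\le d^{-c\log d}$.

Third, on $\cG$ the payoff is $I-1$ if there is no jump. It vanishes if there are two or more jumps, by \eqref{eq:delta}. After exactly one jump it is $(I_w/b-1)^+$, where $|I_w-a|\le2\delta$.

\subsection{The price function}

For $\xi\in\R$ let $\omega=\kappa\xi/d$, so that $\xi=\Lambda$ corresponds to $\omega=\Omega/\sqrt\ell$. For $x\in[-M,M]$ and $v\in\cV$ put $g_v(x)=\int\E[\exp(\ii\omega we^xZ_1)]\,\mathsf P_v(dw)$. Define
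\begin{equation}\label{eq:F}
F_{j,\xi}(x)=\E\big[\chi(v)e^{\ii\xi I_w}\,\big|\,X=x,\,z=0\big]
=|\cV|^{-k}\sum_{v\in\cV^k}\chi(v)\prod_{l,i}g_{v_lh_{j_l,i}}(x_{l,i}).
\end{equation}
Let $\beta=p_1c_0/(2D^J\Lambda^2)$, which is of order $(D^Jdk)^{-1}$.

\begin{proposition}\label{prop:price}
There is a quadratic polynomial $H_*$ in $e^x$, not depending on $j$, such that
\[
\|H_j-H_*-\beta\Re F_{j,\Lambda}\|\le d^{-c\log d}\qquad\text{for all }j\in\F^k .
\]
\end{proposition}

\begin{proof}
Integrating the one-jump payoff against the density of $b$, and integrating by parts twice in the second term, we obtain
\[
c_0\int(I_w-b)^+\theta_0(b)\,db+\one_{\{z=0\}}\frac{c_0}{2\Lambda^2}\,\theta_1(I_w)\Re\big(\chi(v)e^{\ii\Lambda I_w}\big).
\]
For $|I_w-a|\le2\delta$ we have $\theta_1(I_w)=1$. On this range the first term has constant second derivative in $I_w$, so it equals $P(I_w)$ for a fixed quadratic polynomial $P$. Set
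\[
H_*(x)=\E[\,p_0(I-1)+p_1P(I_w)\,|\,X=x].
\]
By \eqref{eq:moments} this does not depend on $j$. The function $H_j-H_*-\beta\Re F_{j,\Lambda}$ is the conditional expectation of a variable which vanishes on $\cG$ and is bounded by $C(1+I^2)$. Its norm is therefore at most $C\,\P(\cG^c)^{1/4}$.
\end{proof}

\subsection{Two choices of the weights}\label{subsec:choices}

For observations of type (P) and (U) we take
\begin{equation}\label{eq:first}
\cV=\{\pm1\},\qquad \mathsf P_{\pm1}=\text{point mass at }1\pm\eta,\qquad\chi(v)=\iota\prod_lv_l,\qquad\Omega=1,
\end{equation}
with $\iota\in\{1,\ii\}$. Then \eqref{eq:F} factorizes over the blocks:
\begin{equation}\label{eq:E}
F_{j,\xi}(x)=\iota\prod_{l=1}^kE_{j_l}(x_{l,\cdot}),\qquad
E_m(y)=\frac12\Big(\prod_ig_{h_{m,i}}(y_i)-\prod_ig_{-h_{m,i}}(y_i)\Big).
\end{equation}

\begin{lemma}\label{lem:first}
For the choice \eqref{eq:first} the functions $f_j=\Re F_{j,\Lambda}$ are pairwise orthogonal and have equal norms. For one value of $\iota$ we have $\|f_j\|\ge c^k$.
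\end{lemma}

\begin{proof}
For $m\ne m'$ each of the four sign patterns occurs $\ell/4$ times among the pairs $(\pm h_{m,i},\pm h_{m',i})$, whichever two global signs are chosen. So the four terms in the mean of $E_m\overline{E_{m'}}$ cancel, and likewise for $E_mE_{m'}$. This proves orthogonality. The norms are equal because the $h_m$ are permutations of each other.

Let $s_1=\|g_1\|^2\|g_{-1}\|^2$ and $s_2=|\langle g_1,g_{-1}\rangle|^2$. Then $\|E_m\|^2=\frac12(s_1^{\ell/2}-s_2^{\ell/2})$. We have $\omega=\ell^{-1/2}$ and
\begin{equation}\label{eq:gexp}
g_{\pm1}(x)=1+\ii\omega(1\pm\eta)e^x+O(\omega^2).
\end{equation}
Hence $s_2\ge1-C/\ell$ and
\[
s_1-s_2=\tfrac12\E\big|g_1(X_1)g_{-1}(X_2)-g_{-1}(X_1)g_1(X_2)\big|^2=4\eta^2\omega^2\Var(e^{X_1})+O(\omega^3).
\]
It follows that $\|E_m\|^2\ge\frac\ell4s_2^{\ell/2-1}(s_1-s_2)\ge c$. The real or the imaginary part of $\prod_lE_{j_l}$ carries at least half of its squared norm.
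\end{proof}

This choice does not suffice for (G). With additive noise the second moment of the labels reveals $f_j^2$, whose dependence on a single block discloses $j_l$. The same effect underlies the generative exponent of \citet{Damian24}. We therefore hide the first $r$ powers of the signal, for an arbitrary fixed integer $r\ge2$. Whenever (G) is considered, constants may also depend on $r$. Put
\[
t_{l,m}(x)=\ell^{-1/2}\sum_ih_{m,i}e^{x_{l,i}} .
\]
All variables $t_{l,m}(X)$ have the same symmetric law. Let $t^{(\ell)}$ have this law. For $p\in\N$ let $\Pi_p$ be the Haar average of $g^{\otimes p}$ over $g\in SU(2)$. It is the orthogonal projection onto the invariant tensors, and $\Pi_1=0$, $\tr\Pi_2=1$.

\begin{lemma}\label{lem:design}
There is $n_0\in\N$ such that for every large $\ell$ there is a trigonometric polynomial $U(t)=\sum_{|v|\le n_0}U_ve^{\ii vt}$ with values in $SU(2)$ and $\E[U(t^{(\ell)})^{\otimes p}]=\Pi_p$ for $p=1,\dots,r$.
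\end{lemma}

\begin{remark}
A scalar trigonometric polynomial of modulus one is a single exponential, which is why we use a non-abelian group. The proof combines the density of polynomial loops \citep{PS86} with a fixed point argument of the kind used for designs by \citet{BRV13}. Hiding the factors of a group product by uniformity goes back to \citet{Kilian88}.
\end{remark}

\begin{proof}
Identify $SU(2)$ with the unit quaternions. Let $\Phi(g)=(g^{\otimes p}-\Pi_p)_{p\le r}$ and let $\mathcal Y$ be the real span of its range. Since $\Phi$ has Haar mean zero, every non-zero linear form on $\mathcal Y$ is negative somewhere on the range. So $0$ is interior to the convex hull of finitely many points $\Phi(e^{q_i})$, with imaginary quaternions $q_i$. For $y$ in a closed ball $\mathcal B\subset\mathcal Y$ around $0$, of some radius $3\epsilon>0$, there are thus positive weights $\pi_i(y)$, affine in $y$ and summing to one, with $\sum_i\pi_i(y)\Phi(e^{q_i})=y$.

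By the central limit theorem $t^{(\ell)}$ converges in law to a non-degenerate Gaussian variable $t^{(\infty)}$. Modulo $2\pi$ the limit has a positive continuous density. Divide the circle into consecutive arcs of masses $\pi_i(y)$ and consider the step function equal to $q_i$ on arc $i$. It depends continuously on $y$ in $L^1$. Since $\mathcal B$ is compact and $\Phi\circ\exp$ is Lipschitz, a Fej\'er mean $q_y$ of this step function, of fixed high order, satisfies
\[
\big|\E[\Phi(\exp q_y(t^{(\infty)}))]-y\big|\le\epsilon\qquad\text{for all }y\in\mathcal B .
\]

Trigonometric polynomials with imaginary quaternion values are spanned by the functions $Y(t)=\cos(nt)e_1+\sin(nt)e_2$, where $n\ge0$ and $e_1,e_2$ are orthogonal imaginary unit quaternions. For these $Y^2=-1$, so $\exp(sY(t))=\cos s+Y(t)\sin s$ is a trigonometric polynomial in $t$. Write $q_y=\sum_is_i(y)Y_i$ with finitely many such $Y_i$ and continuous coefficients. By the Lie-Trotter formula,
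\[
U_y(t)=\Big(\prod_i\exp\big(s_i(y)Y_i(t)/N\big)\Big)^N
\]
converges to $\exp q_y(t)$ uniformly in $(y,t)$ as $N\to\infty$. Fix $N$ so that the error above is at most $2\epsilon$ with $U_y$ in place of $\exp q_y$.

The $U_y$ have bounded degree and are uniformly Lipschitz. So for large $\ell$ we have $|y-\E[\Phi(U_y(t^{(\ell)}))]|\le3\epsilon$ on $\mathcal B$. By Brouwer's theorem the map $y\mapsto y-\E[\Phi(U_y(t^{(\ell)}))]$ has a fixed point, and there the expectation vanishes.
\end{proof}

We now specify the weights for (G). Let $w_0$ be uniform on $[1-\eta,1+\eta]$ and independent of $Z_1$. For $s\in\R$ there is a unique polynomial of degree at most $2r+3$ whose moments on this interval are
\[
\E[(w_0Z_1+s)^p]\,/\,\E[Z_1^p],\qquad p=0,\dots,2r+3 .
\]
It depends continuously on $s$ and is a positive constant for $s=0$. Hence it is a probability density for $|s|\le s_0$, with some $s_0\in(0,1]$. Let $\cV=\{-n_0,\dots,n_0\}$ and $\Omega=n_0/s_0$, and let $\mathsf P_v$ have the density corresponding to $s=v/\Omega$. Its mean is $1+v/\Omega$. Finally set
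\begin{equation}\label{eq:second}
\chi(v)=\frac\iota2\tr(U_{v_1}\cdots U_{v_k}),\qquad
\Theta_j=\frac12\tr\big(U(t_{1,j_1})\cdots U(t_{k,j_k})\big),\qquad
\Gamma(x)=|\cV|^{-k}\Re\Big(\iota\prod_{i=1}^dg_0(x_i)\Big),
\end{equation}
with $\iota\in\{1,\ii\}$ and $g_0$ taken at $\xi=\Lambda$. Each $U_v$ has operator norm at most one, so $|\chi|\le1$. The function $\Theta_j$ is real with $|\Theta_j|\le1$.

\begin{lemma}\label{lem:second}
For the choice \eqref{eq:second} put $f_j=\Gamma\Theta_j$. Then $|\Re F_{j,\Lambda}-f_j|\le d^{-r}$, and for one value of $\iota$ we have $\|f_j\|\ge c^k$ for all $j$. Moreover, for $1\le p\le r$ the function $\Theta_j^p-2^{-p}\tr\Pi_p$ is a linear combination of the products
\begin{equation}\label{eq:products}
\prod_{l=1}^k\phi_l(t_{l,j_l}),\qquad\phi_l(t)\in\big\{\sin(nt),\ \cos(nt)-\E\cos(nt^{(\ell)})\ :\ 1\le n\le rn_0\big\},
\end{equation}
with real coefficients which do not depend on $j$ and are bounded by $C^k$.
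\end{lemma}

\begin{proof}
If $w$ has law $\mathsf P_v$, then $wZ_1$ and $w_0Z_1+v/\Omega$ have the same moments up to order $2r+3$. Taylor's theorem gives
\[
g_v(x)=g_0(x)\exp(\ii ve^x/\sqrt\ell)+O(\ell^{-r-2}).
\]
Insert this in \eqref{eq:F}. All factors have modulus at most one, so the total error is at most $Cd\ell^{-r-2}\le d^{-r}$. Summation over $v$ produces $\Theta_j$. This proves the first claim.

Let $V_p=U^{\otimes p}-\Pi_p$. Since $\Pi_pV_p=V_p\Pi_p=0$,
\[
\Theta_j^p=2^{-p}\tr\Pi_p+2^{-p}\tr\big(V_p(t_{1,j_1})\cdots V_p(t_{k,j_k})\big).
\]
The trigonometric polynomial $V_p$ is bounded, has degree at most $rn_0$ and is centred by Lemma~\ref{lem:design}. Expanding it proves the last claim.

The case $p=2$ shows $\|\Theta_j\|^2=1/4$. Also $|g_0|\ge1-C/\ell$, so $\prod_i|g_0(x_i)|\ge c^k$. As in Lemma~\ref{lem:first}, the bound on $\|f_j\|$ follows for one value of $\iota$, and by symmetry this value is the same for all $j$.
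\end{proof}

\subsection{From parities to observations}

A \emph{parity example} with secret $j\in\F^k$ is a pair $(\alpha,o)$, where $\alpha$ is uniform on $\{\pm1\}^{\{1,\dots,k\}\times\F}$ and $o\in\{\pm1\}$ satisfies
\[
\E[o\,|\,\alpha]=4^{-k}\prod_{l=1}^k\alpha_{l,j_l}.
\]
In a \emph{null example}, $o$ is instead an independent fair sign. A \emph{transformation} is a randomized map applied to one example, which does not depend on $j$. We say that a transformation \emph{produces} the functions $(\Phi_j)_j$ if it outputs a pair $(X,\zeta)$ with $X\sim\mu$ and $|\zeta|\le C^k$, such that $\E[\zeta|X]=\Phi_j(X)$ for secret $j$ and $\E[\zeta|X]=0$ for null examples.

\begin{lemma}\label{lem:transfer}
There are transformations which produce \textup{(a)} the functions $F_{j,\xi}$ in \eqref{eq:E}, for any given $|\xi|\le2\Lambda$, and \textup{(b)} any given product \eqref{eq:products}.
\end{lemma}

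\begin{remark}
Passing from bits to Gaussians and then rotating is a standard device in average-case reductions, see \citet{BB20}. Step~1 below is what allows us to end with exactly uniform inputs and exactly the required conditional mean.
\end{remark}

\begin{proof}
\textit{Step 1:} Suppose $R\colon[-M,M]\to\C$ satisfies $|\Im R|\le C/\sqrt\ell$ and $|\Re R-1|\le C/\ell$. Then $\tilde R=R/\E[R(X_1)]-1$ is centred, with $|\Im\tilde R|\le C/\sqrt\ell$ and $|\Re\tilde R|\le C/\ell$. Let $\tau=C_1/\sqrt\ell$. If the constant $C_1$ is large, then
\[
p(x,y)=1+\sqrt e\,\Big(\frac{\Im\tilde R(x)\,\sin y}{\sinh\tau}+\frac{\Re\tilde R(x)\,(\cos y-e^{-1/2})}{\cosh\tau-1}\Big)
\]
takes values in $[\frac12,\frac32]$. It integrates to one against the uniform law in $x$ and against the standard normal law in $y$. So it is the density of a coupling $(X_1,G_1)$ of these two laws with respect to their product. For standard normal $G$,
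\[
\E[e^{\ii\tau G}\sin G]=\ii e^{-(1+\tau^2)/2}\sinh\tau,\qquad
\E[e^{\ii\tau G}(\cos G-e^{-1/2})]=e^{-(1+\tau^2)/2}(\cosh\tau-1).
\]
Therefore
\begin{equation}\label{eq:coupling}
\E[e^{\ii\tau G_1}\,|\,X_1]=c_RR(X_1),\qquad c_R=e^{-\tau^2/2}/\E[R(X_1)],\qquad|c_R|^\ell\ge c .
\end{equation}

\textit{Step 2:} Let $\psi_1,\dots,\psi_k\colon\R\to[-1,1]$ have Gaussian mean zero. Given $\alpha$, draw independent variables $\Xi_{l,m}$ with densities $1+\alpha_{l,m}\psi_l$ with respect to the standard normal law. Unconditionally they are independent standard normal variables. Given all of them, the $\alpha_{l,m}$ are independent with means $\psi_l(\Xi_{l,m})$. Let $G_{l,\cdot}$ be $\sum_m\Xi_{l,m}h_m/\sqrt\ell$ plus an independent standard normal vector on the orthogonal complement of the $h_m$. Then $G$ is standard normal in $\R^d$ and
\[
\E[o\,|\,G]=4^{-k}\prod_l\psi_l\big(h_{j_l}\cdot G_{l,\cdot}/\sqrt\ell\big).
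\]
Now draw each $X_{l,i}$ given $G_{l,i}$ independently from the coupling of Step~1, with a function $R$ which may depend on the block. Then $X\sim\mu$, the coordinates of $G$ are independent given $X$, and $\E[o|G,X]=\E[o|G]$.

\textit{Step 3:} For (a) take $R=g_1/g_{-1}$, which is admissible by \eqref{eq:gexp} since $|\omega|\le2/\sqrt\ell$. Take $\psi_l(t)=\sin(C_1t/2)$. Within one block, \eqref{eq:coupling} gives
\[
\E\Big[e^{\pm\ii\frac\tau2h_m\cdot G}\prod_ie^{\ii\frac\tau2G_i}g_{-1}(X_i)\,\Big|\,X\Big]=c_R^{\ell/2}\prod_ig_{\pm h_{m,i}}(X_i).
\]
Hence $\zeta=\iota(4\ii)^kc_R^{-d/2}\,o\prod_{i=1}^de^{\ii\tau G_i/2}g_{-1}(X_i)$ has the required properties.

For (b), in a block where $\phi_l$ has frequency $n$, take $R(x)=\exp(\ii ne^x/\sqrt\ell)$. By \eqref{eq:coupling} and its complex conjugate,
\[
\E[e^{\ii\tau h_m\cdot G_{l,\cdot}}\,|\,X]=|c_R|^\ell e^{\ii nt_{l,m}(X)}.
\]
Take $\psi_l(t)=\frac12\sin(C_1t)$ or $\psi_l(t)=\frac12(\cos(C_1t)-e^{-C_1^2/2})$, according to the type of $\phi_l$. The block then contributes the factor $\frac12|c_R|^\ell\phi_l(t_{l,j_l})$ to $\E[o|X]$. A constant multiple of $o$ serves as $\zeta$.
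\end{proof}

Let $f_j$ be as in Lemma~\ref{lem:first} for (P) and (U), and as in Lemma~\ref{lem:second} for (G). Put
\[
\Delta=d^{-c\log d}\ \text{ for (U)},\qquad\Delta=d^{-c\sqrt{\log d}}\ \text{ for (P)},\qquad\Delta=d^{-r}\ \text{ for (G)}.
\]

\begin{proposition}\label{prop:sim}
If $c_*$ is small enough, then the following holds for each type of observation, with a suitable choice of the noise in case \textup{(U)}.
\begin{itemize}
\item[(i)] For all $j$ we have $|f_j|\le1$, $\|f_j\|\ge d^{-1/4}$ and $\|H_j-H_*-\beta f_j\|\le d^{-3}$.
\item[(ii)] A transformation produces $(f_j)_j$, with real $\zeta$ and $|\zeta|\le d^{1/4}$.
\item[(iii)] A transformation maps a parity example with secret $j$ to a pair $(X,Y)$ whose law is within total variation distance $\Delta$ of that of an observation in model $j$.
\end{itemize}
\end{proposition}

\begin{remark}\label{rmk:precision}
The transformations use elementary functions, rejection sampling with acceptance probabilities bounded below, and integrals of fixed dimension such as $g_v$. Apart from constants, which can be built into a circuit, these integrals enter only through probabilities and through $\zeta$. Riemann sums with error polynomially small in $dn$ therefore suffice to process $n$ examples, with an additional total variation error of at most $1/100$. So the transformations can be carried out by circuits of size polynomial in $d$, $n$ and the number of output digits.
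\end{remark}

\begin{proof}
The constants in the bounds $c^k$ and $C^k$, above and below, do not depend on $c_*$. Choose $c_*$ so small that these bounds lie between $d^{-1/4}$ and $d^{1/4}$. Then (i) follows from Proposition~\ref{prop:price} and Lemmas~\ref{lem:first} and~\ref{lem:second}. Write $e_j=H_j-H_*-\beta f_j$.

\textit{Case} (U). Statement (ii) follows from Lemma~\ref{lem:transfer}(a) by taking real parts. Define the observations as follows. If $|H_j(X)-H_*(X)|\le\frac1{2d}$, let $Y=H_*(X)\pm\frac1{2d}$, with probabilities such that the mean is $H_j(X)$. Otherwise let $Y=H_j(X)$. This is of type (U).

Given $(X,\zeta)$ from (ii), output $H_*(X)\pm\frac1{2d}$ with probabilities $\frac12\pm d\beta\zeta$. Since $\beta\le d^{-2}$, the total variation error is at most $\P(|e_j(X)|>\frac1{4d})+d\|e_j\|\le5d\|e_j\|\le\Delta$.

\textit{Case} (G). Choose one of the $(2rn_0)^k$ products \eqref{eq:products} uniformly at random and apply Lemma~\ref{lem:transfer}(b). The law of $X$ is $\mu$ for each choice, so $X$ is independent of the choice. For each $p\le r$, multiply the output by $(2rn_0)^k$ and by the coefficient of this product in Lemma~\ref{lem:second}, and add $2^{-p}\tr\Pi_p$. We obtain $\zeta_1,\dots,\zeta_r$ with $|\zeta_p|\le C^k$ and $\E[\zeta_p|X]=\Theta_j(X)^p$. Since $\Pi_1=0$, the variable $\Gamma(X)\zeta_1$ proves (ii).

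Let $\gamma=d\beta\Gamma(X)$, so $|\gamma|\le1/d$. Given $X$, the variable $d(Y-H_*(X))$ is normal with variance one and mean $\gamma\Theta_j+de_j$. Omitting $de_j$ changes the joint law by at most $d\|e_j\|\le2d^{-r-1}$. The remaining law has the density
\[
1+\sum_{p\ge1}\gamma^p\Theta_j^p\,\mathrm{He}_p(y)/p!
\]
with respect to the standard normal law, where $\mathrm{He}_p$ are the Hermite polynomials. By orthogonality, the terms with $p>r$ have $L^2$-norm at most $2d^{-r-1}$.

The terms with $p\le r$ form the conditional mean, given $X$, of $1+\sum_{p=1}^r\gamma^p\zeta_p\mathrm{He}_p(y)/p!$. This random function has Gaussian integral one and lies in $[\frac12,\frac32]$ for $|y|\le\log d$. Restricting it to that interval and normalizing changes it by at most $d^{-c\log d}$ in $L^1$. Draw $y$ from the resulting law and output $Y=H_*(X)+y/d$. The total error is at most $d^{-r}$.

\textit{Case} (P). Statement (ii) follows as in case (U). For (iii) it suffices to match the laws on $\{Y>0\}$, since all marginals of $X$ equal $\mu$. Write $y=Y+1>1$ for the terminal value of the basket. Call the model with $j=0$ and $\chi=0$ the reference model. The event of no jump contributes equally in all models. The event of two or more jumps contributes mass at most $\P(\cG^c)$. The event of one jump contributes, given $X$, the density
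\begin{equation}\label{eq:density}
\frac{p_1}y\,\E\big[\Psi_0(I_w/y)\,\big|\,X\big]+\frac{p_1}{D^Jy}\,\Re\E\big[\chi(v)\Psi_1(I_w/y)e^{\ii\Lambda I_w/y}\,\big|\,X,\,z=0\big].
\end{equation}
Here $\Psi_0(b)=c_0b^2\theta_0(b)$ and $\Psi_1(b)=c_0b^2\theta_2(b)e^{-\ii\Lambda b}$. Both satisfy $\|\Psi_i^{(p)}\|_\infty\le(Cp^2)^p$, uniformly in $d$. Let $p=J+1$.

In the first term of \eqref{eq:density}, expand in $I_w$ around $a$ to degree $J$. By \eqref{eq:moments} the conditional expectation of the Taylor polynomial does not depend on $j$. By \eqref{eq:conc} the remainder, integrated over $X$ and $y>1$, is at most $(Cp^2d^{-2/5})^p\le d^{-J/3}$. Up to twice this error, the first term is thus the one-jump density of the reference model.

The integrand in the second term vanishes on $\cG$ for $y\ge y_1=(a+2\delta)/(a-3\delta)$. So the range $y\ge y_1$ carries absolute mass at most $\P(\cG^c)$. Write $\Psi_1(b)=\int e^{\ii tb}\widehat\Psi_1(t)\,dt$. Then $(1+t^2)|\widehat\Psi_1(t)|\le C$ and $\int_{|t|>\Lambda}|\widehat\Psi_1|\le(Cp^2)^p\Lambda^{-J}\le d^{-J/3}$. On $(1,y_1)$ the second term therefore differs by at most $d^{-J/3}$ from
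\begin{equation}\label{eq:hidden}
\frac{p_1}{D^Jy}\,\Re\int_{-\Lambda}^{\Lambda}\widehat\Psi_1(t)\,F_{j,(\Lambda+t)/y}(X)\,dt .
\end{equation}

It remains to add \eqref{eq:hidden} to the reference law. Draw $y$ uniformly from $(1,y_1)$ and $t$ from the standard Cauchy law. If $|t|\le\Lambda$, apply Lemma~\ref{lem:transfer}(a) with $\xi=(\Lambda+t)/y$ and set
\[
\zeta'=\frac{p_1\pi(1+t^2)}{D^Jy}\Re\big(\widehat\Psi_1(t)\zeta\big).
\]
Otherwise draw $X\sim\mu$ and set $\zeta'=0$. Then $X$ is independent of $(y,t)$, we have $|\zeta'|\le Cd^{-1/4}$, and $\E[\zeta'|X,y]$ equals \eqref{eq:hidden}.

Next draw $Z$ and $w$ independently as in the reference model. Off $\cG$, output $0$. On $\cG$, the reference law of $Y$ given $(X,Z,w)$ is explicit. It has an atom of mass at least $1-p_0-p_1$ at $0$. Its density on $(0,y_1-1)$ is bounded below, because there the argument of $\Psi_0$ lies in $[a-7\delta,a+2\delta]$. For a constant $c_1>0$ this law is therefore the sum of $c_1$ times the point mass at $0$, $c_1$ times the uniform law on $(0,y_1-1)$, and an explicit non-negative remainder.

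With probability $1-2c_1$, sample from the normalized remainder. Otherwise output $y-1$ with probability $\frac12+(y_1-1)\zeta'/(2c_1)$, and output $0$ with the complementary probability. This adds $\P(\cG|X)$ times \eqref{eq:hidden} to the reference density. The total error is at most $C(d^{-J/3}+\P(\cG^c))\le\Delta$.
\end{proof}

\section{Learning basket options}\label{sec:learning}

\subsection{Formulation of the learning problem}

Let $\cM_d$ be the class of risk-neutral models with $\Sigma=\sigma^2\mathrm{Id}$ whose L\'evy measure has total mass $\lambda$ and is supported in $[-R_0,0]^d$. Here $\lambda$ is as in Section~\ref{subsec:models} and $R_0=\log((a+8\delta)/(1-\eta))$. Neither depends on $d$ or $r$, and $\cM_d$ contains all models of Section~\ref{sec:models}. An algorithm \emph{learns} $\cM_d$ if, for every model in $\cM_d$, it finds $\widehat H$ with
\[
\|\widehat H-H\|\le d^{-3}
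\]
with probability at least $2/3$, where $H$ is the price of the basket call \eqref{eq:basket}. In case (U) this is required for every admissible noise.

A \emph{general algorithm} of cost $\cT$ is a randomized Boolean circuit of size $\cT$. It reads binary digits of the observations and of a point $x$, and outputs $\widehat H(x)$. Up to a polynomial change of $\cT$, this covers the training and evaluation of any network by any optimizer in time $\cT$.

A \emph{statistical query algorithm} \citep{Kearns98} of cost $\cT$ asks adaptively for at most $\cT$ expectations $\E[Q(X,Y)]$ with $|Q|\le1$. It must succeed for all answers with error at most $1/\cT$, and its own computations are unrestricted. Gradient descent with bounded gradients of this precision is an example.

For general algorithms we need a hardness assumption. In the \emph{learning with errors} (LWE) problem in dimension $\fn$, let $q$ be the smallest prime above $\fn^2$ and let $\mathbf s\in\Z_q^{\fn}$ be uniform. One has to distinguish independent samples
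\[
(\mathbf a,\ \mathbf a\cdot\mathbf s/q+G/\fn \bmod 1),\qquad\mathbf a\text{ uniform on }\Z_q^{\fn},\quad G\text{ standard normal},
\]
from uniform samples in $\Z_q^{\fn}\times\R/\Z$. The advantage of a test is the difference of its two acceptance probabilities.

\begin{assumption}\label{ass:lwe}
There is $c>0$ such that, for all large $\fn$, no circuit of size $2^{c\fn}$ solves LWE with advantage $2^{-c\fn}$.
\end{assumption}

This is the usual exponential hardness assumption for LWE, see for instance \citet{GVV22}. \citet{Regev09} gave a quantum reduction from worst-case lattice problems to LWE with such parameters.

\subsection{Bounds on the cost of learning}

\begin{theorem}\label{thm:main}
Let $M,T,\sigma>0$ and let $d$ be a sufficiently large power of four.
\begin{itemize}
\item[(i)] Under Assumption~\ref{ass:lwe}, every general algorithm which learns $\cM_d$ has cost at least
\[
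d^{\,c\log d/\log\log d}\ \text{ for \textup{(U)}},\qquad d^{\,c\sqrt{\log d}/\log\log d}\ \text{ for \textup{(P)}},\qquad d^{\,r}\ \text{ for \textup{(G)}}.
\]
The last bound holds for every $r$ and all $d\ge d_0(r)$. The constants may depend on the constant in Assumption~\ref{ass:lwe}.
\item[(ii)] For statistical query algorithms the same bounds hold without any assumption and without the factors $\log\log d$.
\item[(iii)] Let $\mathcal F\subset L^2(\mu)$ be a random linear space of dimension at most $d^{c\log d}$, for instance the span of random features with an arbitrary weight distribution and activation function. Then some model in $\cM_d$ has $\E[\dist(H,\mathcal F)]>d^{-3}$. The same holds in the risk-neutral Black-Scholes model with $\Sigma=\sigma^2\mathrm{Id}$, for the payoff $(\frac1d\sum_iw_is_i-1)^+$ with some $w\in(0,\kappa]^d$.
\item[(iv)] The random feature network of Section~\ref{sec:general} learns $\cM_d$ from each type of observation with $d^{C\log d}$ nodes, observations and arithmetic operations.
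\end{itemize}
\end{theorem}

\begin{remark}
The obstruction in (i) and (ii) lies entirely in the optimization. Averaging the payoff over $N$ copies of $L_T$ gives a shallow ReLU network in $s$ with $N$ nodes and mean squared error at most $C/N$. Empirical risk minimization over such networks needs only polynomially many observations, by the standard arguments in \citet{Gyorfi02} and \citet{BGJ20}. Since $\sigma$ is arbitrary, the theorem also shows that the integrability hypothesis of \citet{Gonon21} cannot simply be dropped, however large the volatility is.
\end{remark}

\begin{remark}
We point out the limits of the result. Statements (i) and (ii) use jumps and noisy observations at independent random points. They do not apply to a method which is given the jump law or chooses its own evaluation points. They also do not concern the max-call in the experiment of \citet{Gonon21}. For (P) and (G) we do not determine the exact exponent. On the other hand, the proof shows that superpolynomial bounds in (i) already follow if Assumption~\ref{ass:lwe} holds with $\fn^{0.7}$ in place of $c\fn$.
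\end{remark}

\begin{proof}
We first note that a good estimate of $H_j$ correlates with $f_j$. Given $\widehat H$, let $\hat f$ be $(\widehat H-H_*)/\beta$ truncated to $[-1,1]$. Suppose $\|\widehat H-H_j\|\le d^{-3}$. Then Proposition~\ref{prop:sim}(i) and $\beta\ge c/(d^2k)$ give $\|\hat f-f_j\|\le2d^{-3}/\beta\le\|f_j\|/2$. Hence
\begin{equation}\label{eq:corr}
\langle\hat f,f_j\rangle\ge\tfrac12\|f_j\|^2\ge\tfrac12d^{-1/2}.
\end{equation}

\textit{Proof of} (i). Suppose $\cT\le1/(10\Delta)$. We distinguish parity examples from null examples. Convert $\cT$ examples by Proposition~\ref{prop:sim}(iii) and run the algorithm to obtain $\hat f$. Convert $d^2$ further examples by Proposition~\ref{prop:sim}(ii). Accept if the average of $\hat f(X)\zeta$ over these exceeds $\frac14d^{-1/2}$.

Given $\hat f$, this average has standard deviation at most $d^{-3/4}$. Its mean is zero for null examples and $\langle\hat f,f_j\rangle$ for secret $j$. In the latter case \eqref{eq:corr} holds with probability at least $\frac23-\frac1{10}$. By Chebyshev's inequality and Remark~\ref{rmk:precision}, we obtain a circuit of size $(d\cT)^C$ with advantage at least $1/2$.

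Let $\fn=\lfloor k\log D/(8\log\log d)\rfloor$. Then $q\le2\fn^2\le2\log^4d$, so $q^{\fn}\le D^k/100$. Lemma~\ref{lem:lwe} below and Assumption~\ref{ass:lwe} give $(d\cT)^C\ge2^{c\fn}$. Since $\fn/\log d\to\infty$, we conclude that in all cases
\[
\cT\ge\min\big(1/(10\Delta),\,2^{c\fn}\big).
\]
Now $k\log D$ is of order $\log^2d$ for (U) and (G), and of order $\log^{3/2}d$ for (P). For (G) we use the construction with $r+1$ in place of $r$.

\textit{Proof of} (ii). We use the argument of \citet{Blum94}. Suppose $\cT\le1/(2\Delta)$. Answer each query $Q$ by its expectation under the transformation of Proposition~\ref{prop:sim}(iii) applied to a null example. Let $\bar Q(\alpha,o)$ be the expectation of $Q$ given the example. For secret $j$ the expectation differs from our answer by
\[
4^{-k}\,\E\Big[\tfrac12\big(\bar Q(\alpha,1)-\bar Q(\alpha,-1)\big)\prod_l\alpha_{l,j_l}\Big].
\]
By Bessel's inequality this exceeds $1/(2\cT)$ in modulus for at most $4\cT^2$ secrets. Fix the internal randomness of the algorithm. Then all answers are admissible in model $j$, except for at most $4\cT^3$ secrets, and the output $\hat f$ does not depend on $j$.

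The same use of Bessel's inequality, for $\hat f(X)\zeta$ with $|\zeta|\le d^{1/4}$, shows that \eqref{eq:corr} holds for at most $4d^{3/2}$ secrets. Averaging over $j$ and the internal randomness gives $\frac23D^k\le4\cT^3+4d^{3/2}$. So $\cT\ge\min(1/(2\Delta),cD^{k/3})$, which proves (ii).

\textit{Proof of} (iii). Use the models for (U), so that $D^k=d^{k/2}$. Let $\mathcal F'$ be the span of $\mathcal F$ and $H_*$. For small $c$ its dimension is at most $D^k/2$. By Lemma~\ref{lem:first} and Bessel's inequality, the average over $j$ of $\dist(f_j,\mathcal F')^2/\|f_j\|^2$ is at least $1/2$. These ratios are at most one, so the same holds for their square roots. The average of $\dist(H_j,\mathcal F)$ is thus at least $\frac12\beta d^{-1/4}-d^{-3}\ge2d^{-3}$. Taking expectations proves the first claim.

Conditioning on the jumps writes $H_j$ as a mixture of Black-Scholes prices of baskets with weights in $(0,\kappa]^d$. Since $H\mapsto\E[\dist(H,\mathcal F)]$ is convex, the second claim follows.

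\textit{Proof of} (iv). In $\cM_d$ each component of $e^{L_T}$ has second moment at most $e^{(\sigma^2+\lambda)T}$. After division of the payoff and the labels by a constant, the hypotheses of Theorem~\ref{thm:upper} hold. Apply it with sparsity $\lceil C\log d\rceil$ and use Markov's inequality. Least squares takes a number of arithmetic operations polynomial in $n$ and $N$.
\end{proof}

It remains to relate parities to LWE. The hardness of LWE with sparse secrets is due to \citet{GVV22}, building on \citet{GKPV10} and \citet{BLPRS13}. We give a short proof of the version needed here, along the same lines.

\begin{lemma}\label{lem:lwe}
Let $\fn\ge10$ and $q^{\fn}\le D^k/100$. Suppose a circuit of size $\cT$ distinguishes $n$ parity examples with a common uniform secret from $n$ null examples with advantage $1/2$. Then a circuit of size polynomial in $\cT,n,k,D$ solves LWE in dimension $\fn$ with advantage at least $1/(8n)$.
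\end{lemma}

\begin{proof}
Let $\mathbf z\in\{0,1\}^{kD}$ be the indicator vector of $\{(l,j_l):l\le k\}$, with $j$ uniform. Let $\mathbf C\in\Z_q^{\fn\times kD}$ and $\mathbf s\in\Z_q^{\fn}$ be uniform. These three objects are independent and common to all samples. For each sample let $\mathbf a\in\Z_q^{\fn}$ be uniform, and let $\mathbf g\in\R^{kD}$ and $g\in\R$ have independent $\mathcal N(0,\fn^{-2})$ entries. Consider five laws for $n$ samples $(\mathbf x,y)\in(\R/\Z)^{kD}\times\R/\Z$:
\[
\begin{array}{lll}
\mathcal D_1: & \mathbf x\text{ uniform}, & y=\mathbf z\cdot\mathbf x+2\sqrt k\,g,\\[2pt]
\mathcal D_2: & \mathbf x=\mathbf C^\top\mathbf a/q+\sqrt2\,\mathbf g, & y=\mathbf a\cdot\mathbf C\mathbf z/q+\sqrt{2k}\,g,\\[2pt]
\mathcal D_3: & \mathbf x=\mathbf C^\top\mathbf a/q+\sqrt2\,\mathbf g, & y=\mathbf a\cdot\mathbf s/q+\sqrt{2k}\,g,\\[2pt]
\mathcal D_4: & \mathbf x=\mathbf C^\top\mathbf a/q+\sqrt2\,\mathbf g, & y\text{ independent and uniform},\\[2pt]
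\mathcal D_5: & \mathbf x\text{ uniform}, & y\text{ independent and uniform}.
\end{array}
\]

Put $\alpha_{l,m}=\sign\cos(2\pi\mathbf x_{l,m})$. Under $\mathcal D_1$,
\[
\E[\cos(2\pi y)\,|\,\alpha]=\big(\tfrac2\pi e^{-8\pi^2/\fn^2}\big)^k\prod_l\alpha_{l,j_l},
\]
and the base is at least $1/4$. Drawing a sign $o$ with mean a suitable multiple of $\cos(2\pi y)$ turns $\mathcal D_1$ into parity examples and $\mathcal D_5$ into null examples. So the circuit distinguishes $\mathcal D_1$ from $\mathcal D_5$.

To compare $\mathcal D_1$ and $\mathcal D_2$, let $\mathbf v$ be either uniform or equal to $\mathbf C^\top\mathbf a/q+\mathbf g$. With an independent copy $\mathbf g'$ of $\mathbf g$, output
\[
\mathbf x=\mathbf v+\mathbf g',\qquad y=\mathbf z\cdot(\mathbf v-\mathbf g').
\]
In the first case this is a sample of $\mathcal D_1$. In the second case it is a sample of $\mathcal D_2$, because $\mathbf g+\mathbf g'$ and $\mathbf g-\mathbf g'$ are independent. The pair $(\mathbf C,\mathbf v)$ is an LWE instance with secret $\mathbf a$ and $kD$ samples. Given $\mathbf C$, further samples of either type can be generated directly. Changing one sample at a time therefore joins $\mathcal D_1$ to $\mathcal D_2$ in $n$ steps, each of which is an LWE problem. In the same way $n$ steps join $\mathcal D_4$ to $\mathcal D_5$. One LWE problem, with secret $\mathbf s$ and extra noise added, joins $\mathcal D_3$ to $\mathcal D_4$.

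Finally, since $q$ is prime, two distinct secrets give the same value of $\mathbf C\mathbf z$ with probability $q^{-\fn}$. By the Cauchy-Schwarz inequality, $(\mathbf C,\mathbf C\mathbf z)$ is then within total variation distance $\frac12(q^{\fn}/D^k)^{1/2}\le1/20$ of $(\mathbf C,\mathbf s)$. This is the leftover hash lemma. The same bound follows for $\mathcal D_2$ and $\mathcal D_3$.

Allowing another $1/20$ for rounding, one of the $2n+1$ LWE problems is solved with advantage at least $\frac25/(2n+1)\ge1/(8n)$.
\end{proof}

\end{document}
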